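Claude

*Autonomous unpublished manuscript*

We ask how many trees are needed before the average of their Earth Mover's Distances is equivalent to the Earth Mover's Distance on $[0,1]^d$ with cost $|x-y|^\alpha$, where $d\ge2$ and $0<\alpha<1$. The trees are arbitrary $\mathbb R$-trees and need not dominate the cost. We show that $2d+1$ trees always suffice. The least possible number is $d+1$ for $\alpha<1/2$, is $d+2$ for $1/2<\alpha<2/3$, and is $2d+1$ for $\alpha>d/(d+1)$. Moreover, $2d$ trees suffice for every $\alpha<d/(d+1)$. In the plane this settles all exponents other than $1/2$ and $2/3$.

# How Many Trees Does the Earth Mover's Distance Need? Sharp Thresholds for Hölder Costs on the Cube

**Keywords:** *earth mover's distance, tree metrics, Hölder functions, superpositions, degree*

# 1 Introduction

The Earth Mover's Distance (EMD) is easy to evaluate when the underlying space is a tree: one adds up the mass that must cross each edge, weighted by the length of the edge. Data seldom have the geometry of a single tree, so it is natural to use several trees and average the results. Coifman and Leeb [1, Theorem 7] justify this under two hypotheses. Each tree metric must dominate the true cost up to a constant, and the average of the tree metrics must be at most a constant times the true cost. Random dominating trees are also used in [2, 3], and Leeb [4] constructs such families for the cost $\operatorname{dist}^\alpha$, $\alpha<1$, on doubling spaces.

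In practice only finitely many trees are used [5], and their edge lengths may be fitted without regard to domination [6]. This raises the question of how small the family can be made while preserving the conclusion of the averaging theorem. On the cube, no finite family satisfies its hypotheses. We show that a finite family nevertheless satisfies its conclusion, provided we drop domination and let points lie along the edges of the trees. For $d\ge2$ and cost $|x-y|^\alpha$, the least number of trees is as follows.

| Exponent | Least number of trees |
|---|---|
| $0<\alpha<1/2$ | $d+1$ |
| $1/2<\alpha<2/3$ | $d+2$ |
| $2/3\le\alpha<d/(d+1)$ | between $d+2$ and $2d$ |
| $d/(d+1)<\alpha<1$ | $2d+1$ |

By duality, the problem is to write every Hölder function as $\sum_i g_i\circ\pi_i$, where the $\pi_i$ are fixed Hölder maps into trees, with the same exponent, and the $g_i$ are Lipschitz. This is a superposition theorem with no loss of smoothness. For merely continuous functions, Kolmogorov showed that $d+1$ tree-valued maps suffice [7], as do $2d+1$ real-valued maps [8]. Sternfeld studied mixtures of the two kinds of maps and proved that $2d+1$ real-valued maps are necessary [9, 10]. In our problem both of Kolmogorov's numbers occur for tree-valued maps, and the exponent decides which applies.

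The closest metric result is due to Lang and Schlichenmaier [11]. They embed a sufficiently small power of any metric of Nagata dimension $d$ into a product of $d+1$ trees. Such an embedding controls EMD between point masses, but does not by itself control it between general measures.

Our construction, in Section 3, uses Kolmogorov's shifted grids and a deformation onto skeleta in the manner of Federer and Fleming [12]. The lower bounds, in Sections 4 and 5, combine dimension and degree theory with the entropy comparison of Vitushkin and Kolmogorov (see [13]). The threshold $d/(d+1)$ was suggested by Züst's integration of Hölder forms [14], where the same exponent appears, although the proof does not use that integral.

# 2 Definitions, Notation, and Basic Results

## 2.1 Definitions and Notation for Families of Trees

Throughout, $d\ge2$, $0<\alpha<1$, $\Omega=[0,1]^d$, and $|\cdot|$ is the maximum norm. Put $\rho(x,y)=|x-y|^\alpha$. "Hölder" refers to the exponent $\alpha$, and $[f]$ is the Hölder seminorm.

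For a pseudometric $\delta$ and a finitely supported signed measure $p$ of total mass zero, EMD is given by the Kantorovich–Rubinstein formula
$$D_\delta(p)=\sup\Big\{\int f\,dp:\ |f(x)-f(y)|\le\delta(x,y)\Big\}.$$

A *tree* is a geodesic metric space in which any two points are joined by a unique arc. A map $\pi$ from $\Omega$ to a tree induces the pseudometric $\delta(x,y)=\operatorname{dist}(\pi x,\pi y)$. A pseudometric arises in this way exactly when its restriction to every four points does [15]. In particular, the partition tree metrics of [1] are of this form.

A family $\pi_i:\Omega\to T_i$, $1\le i\le k$, is *admissible* if there is a constant $K$ such that, for all $p$,
$$K^{-1}D_\rho(p)\le\sum_{i=1}^kD_{\delta_i}(p)\le KD_\rho(p).\tag{1}$$
We call the indices $i$ *colors*, and write $N(d,\alpha)$ for the least size of an admissible family.

Testing (1) on pairs of points shows that each $\pi_i$ is Hölder. We may therefore replace $T_i$ by $\pi_i(\Omega)$, which is a compact tree. Continuity also explains our two relaxations. A continuous ultrametric on $\Omega$ vanishes, and a continuous dominating tree metric would embed the cube in a tree.

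## 2.2 General Facts about Compact Trees

A compact tree $T$ is approximated arbitrarily well by finite subtrees $S$, namely the convex hulls of finite nets. The nearest-point retraction $\operatorname{pr}_S$ is 1-Lipschitz, and is homotopic to the identity by motion along arcs. If $S\subset S'$, then $\operatorname{pr}_{S'}t$ lies on the arc from $t$ to $\operatorname{pr}_St$. The covering dimension of $T$ is at most one.

We call $s\in S$ *plain* if it is interior to an edge of $S$ and $\operatorname{pr}_S^{-1}(s)=\{s\}$. The set $T\setminus S$ has countably many components, and each retracts to one point. Hence all but countably many points of $S$ are plain.

## 2.3 General Facts about Admissible Families

**Lemma 1.** *Suppose (1) holds, and let $f$ be Hölder on a nonempty set $B\subset\Omega$. Then $f=\sum_ig_i\circ\pi_i$ on $B$ for some $g_i:T_i\to\mathbb R$ with $\operatorname{Lip}(g_i)\le K[f]$.*

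*Proof.* Send each $p$ supported in $B$ to its $k$ pushforwards, regarded as an element of the $\ell^1$-sum of the EMD spaces of the trees. By (1), this map is injective, and $p\mapsto\int f\,dp$ has norm at most $K[f]$ on its range. A Hahn–Banach extension is given by $K[f]$-Lipschitz functions $g_i$. Then $f-\sum g_i\circ\pi_i$ is constant on $B$, and we add that constant to $g_1$. □

**Lemma 2.** *If all but one of the maps of an admissible family are constant on a compact set $F$, then $F$ is totally disconnected.*

*Proof.* By (1), the remaining map $\pi_i$ is bi-Lipschitz on $(F,\rho)$. If $F$ contained a nontrivial connected set, the image of that set would contain a nontrivial arc. Pulling back this arc gives a nonconstant curve $c$ with $|c(s)-c(t)|\le C|s-t|^{1/\alpha}$. This is impossible, since $1/\alpha>1$. □

# 3 Construction of a Small Family of Trees

**Theorem 1.** *If $m\ge1$ is an integer and $\alpha<m/(m+1)$, then $N(d,\alpha)\le d+\min(m,d+1)$.*

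Fix $k=d+\min(m,d+1)$. We first construct partitions of unity on $m$ consecutive scales, such that a coarse function is constant on every finer piece of its own color. We then repeat this block of scales indefinitely.

The ratio between scales is a large integer $L$. In this section, constants $C$ depend only on $d,m,\alpha$, while the symbol $\lesssim$ also allows dependence on $L$.

## 3.1 One Block of Scales

Put $o_i=i/(2(k+1))$ and $\gamma=1/(8(k+1))$. The intervals $[o_i-\gamma,o_i+\gamma]$ are disjoint and lie in $(0,1/2)$. Define the walls
$$H_i(\tau)=\{x\in\mathbb R^d:\operatorname{dist}(x_s,o_i+\mathbb Z)\le\tau\text{ for some }s\}.$$

**Lemma 3.** *Let $r_l=L^{-l}$. For all large $L$ there are functions $\lambda_{l,i}:\mathbb R^d\to[0,1]$, $1\le l\le m$, $1\le i\le k$, such that:*

1. *$\sum_i\lambda_{l,i}=1$ and $\operatorname{Lip}(\lambda_{l,i})\le C/r_l$;*
2. *$\lambda_{l,i}=0$ on $r_lH_i(\gamma/2)$;*
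3. *if $j<l$, then $\lambda_{j,i}$ takes values in $L^{j-l}\mathbb Z$ on $\{\lambda_{l,i}>0\}$.*

*Proof.* We add the levels one at a time, modifying the earlier levels at each stage. After stage $\nu$ we require property 1, together with stronger forms of the other two properties:

- property 2 holds with $\gamma_\nu=\gamma(1-\nu/(2m))$ in place of $\gamma/2$;
- property 3 holds on the $c_\nu r_l$-neighborhood of $\{\lambda_{l,i}>0\}$, where $c_\nu>0$ is independent of $L$.

Suppose stage $\nu-1$ is complete, and rescale so that $r_\nu=1$. For $\nu=1$, the steps concerning earlier levels are vacuous.

*Rounding the earlier levels.* For $j<\nu$, the map $(L^{\nu-j}\lambda_{j,i})_i$ is $C$-Lipschitz and takes values in
$$A_j=\Big\{y\in\mathbb R^k:\sum_iy_i=L^{\nu-j}\Big\}.$$
The hyperplanes $y_i\in\mathbb Z$ divide $A_j$ into convex cells. The vertices are integer points, and a point in an open cell of dimension $a\ge1$ has exactly $a+1$ noninteger coordinates. Give $A=\prod_{j<\nu}A_j$ the product cell structure. A point of its $a$-skeleton then has at most
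$$a+\min(a,\nu-1)\le a+\min(d,m-1)\tag{2}$$
noninteger coordinates.

For $v\in\mathbb Z^d$, let $\Lambda(v)$ be a vertex of the smallest closed cell containing $(L^{\nu-j}\lambda_{j,i}(v))_{j,i}$. Coordinates that are already integers are left unchanged by this choice. For a face $\sigma$ of the unit grid, let $B(\sigma)\subset A$ consist of the points each of whose coordinates lies between the least and greatest values of that coordinate of $\Lambda$ on the vertices of $\sigma$.

The set $B(\sigma)$ is a convex subcomplex of diameter at most $C$, and it increases with $\sigma$. Its $a$-skeleton is $(a-1)$-connected. By induction on $a$, we can therefore extend $\Lambda$ piecewise linearly so that every $a$-dimensional face $\sigma$ maps into the $a$-skeleton of $B(\sigma)$. Up to integer translations, the vertex data range over a finite set independent of $L$. Making one choice of extension for each gives $\operatorname{Lip}(\Lambda)\le C$.

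Next take the barycentric subdivision of $A$. Define $\Theta:A\to A$ by replacing the barycentric coordinates $\beta_w$ with $(\beta_w-\tau)_+$ and renormalizing, where $\tau=1/(2\dim A+2)$. This map is $C$-Lipschitz and preserves every closed cell. There is also an $\epsilon>0$, independent of $L$, such that
$$\operatorname{dist}(y_{j,i},\mathbb Z)\le\epsilon\quad\Longrightarrow\quad\Theta(y)_{j,i}\in\mathbb Z.\tag{3}$$
Indeed, such a point $y$ is within $C\epsilon$ of a subcomplex $\{y_{j,i}=z\}$ with $z\in\mathbb Z$. For small $\epsilon$, every vertex $w$ outside that subcomplex has $\beta_w(y)\le\tau$.

Let $h(t+1)=h(t)+1$, with $h=0$ on $[0,1/2]$ and $h(t)=2t-1$ on $[1/2,1]$. Apply $h$ to points coordinatewise, and replace the earlier functions by
$$\widetilde\lambda_{j,i}=L^{j-\nu}(\Theta\circ\Lambda\circ h)_{j,i}.$$
The composition maps each unit grid cube $\sigma$ into $B(\sigma)$. Hence the new functions take values in $[0,1]$ and satisfy property 1. Furthermore, if $\lambda_{j,i}$ is constant on a grid cube with value in $L^{j-\nu}\mathbb Z$, then $\widetilde\lambda_{j,i}$ has the same value on that cube.

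It follows that the positivity sets grow by distance at most 1, and that the neighborhoods in property 3 lose at most one further unit of width. All earlier scales are at least $L$. For large $L$, properties 2 and 3 therefore persist with $\gamma_\nu$ and any $c_\nu\le c_{\nu-1}/2$.

*Adding the new level.* Put
$$e_i(x)=\max_{j<\nu}\operatorname{dist}\big(\Lambda(h(x))_{j,i},\mathbb Z\big),\qquad b_i(x)=\min\big\{(\epsilon/2-e_i(x))_+,\ \operatorname{dist}(x,H_i(\gamma_\nu))\big\},$$
with $e_i=0$ and $\epsilon=1$ when $\nu=1$.

Suppose exactly $a$ coordinates of $x$ lie outside $[0,1/2]+\mathbb Z$. Then $h(x)$ lies in the $a$-skeleton of the grid. By (2), at most $a+\min(d,m-1)$ colors have $e_i(x)>0$. At most $d-a$ colors have $x\in H_i(\gamma)$. Together these exclude at most
$$d+\min(d,m-1)=k-1$$
colors. A remaining color has $b_i(x)\ge\min(\epsilon/2,\gamma/(2m))$.

Thus $\lambda_{\nu,i}=b_i/\sum_{i'}b_{i'}$ has properties 1 and 2. Since $e_i$ is $C$-Lipschitz, $e_i\le\epsilon$ on a neighborhood of $\{b_i>0\}$ of fixed width. Property 3 now follows from (3). □

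## 3.2 The Trees

For $n\ge0$, put
$$t_n=L^{-n(m+1)},\qquad r_{n,l}=t_nL^{-l},\qquad \mu=L^{(m+1)(1-\alpha)}.$$
Then $t_n^{\alpha-1}=\mu^n$ and $r_{n-1,m}=L^2r_{n,1}$. The assumption on $\alpha$ says precisely that $\mu/L\to\infty$ as $L\to\infty$.

*Block $n$* consists of the functions $\lambda_{l,i}(x/t_n)$. The connected components of the positivity set of such a function are the *pieces* of level $(n,l)$ and color $i$. Each piece has diameter at most $r_{n,l}$. For a piece $P$, let $\varphi_P$ equal the corresponding function on $P$ and zero elsewhere. A segment joining two different components meets the zero set, so
$$\sum_{P\text{ of level }(n,l)}|\varphi_P(x)-\varphi_P(y)|\le C\min\{1,|x-y|/r_{n,l}\}.\tag{4}$$

To join the blocks, choose a $C$-Lipschitz function $\chi_i$ with $|\chi_i(t)-t|\le1$ that is constant on each interval of $\{t:\operatorname{dist}(t,o_i+\mathbb Z)>\gamma/4\}$. Let $X_{r,i}(x)=r\chi_i(x/r)$, coordinatewise, and set
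$$\Phi_{n,i}=X_{r_{n,1},i}\circ\cdots\circ X_{r_{n,m},i}.$$
This map is $C$-Lipschitz and moves points by at most $2r_{n,1}$.

For large $L$, it is also constant on each piece $P$ of block $n$ and color $i$. To see this, let $P$ have level $(n,l)$. The factors applied before $X_{r_{n,l},i}$ move $P$ by at most $2r_{n,l}/L$. By property 2, its image remains in one of the boxes collapsed by $X_{r_{n,l},i}$.

For large $L$, the limit
$$\Psi_{n,i}=\lim_{J\to\infty}\Phi_{n+1,i}\circ\cdots\circ\Phi_{J,i}$$
is uniform, since successive terms differ by at most $2C^{J-n}r_{J+1,1}$. It satisfies $|\Psi_{n,i}(x)-x|\le t_n$. For a piece $P$ of block $n=n(P)$ and color $i$, put $\psi_P=\varphi_P\circ\Psi_{n,i}$. Define
$$\delta_i(x,y)=\sum_{P\text{ of color }i}t_{n(P)}^\alpha\,|\psi_P(x)-\psi_P(y)|.$$

**Lemma 4.** *For large $L$, each $\delta_i$ is induced by a map into a tree, and $\delta_i\lesssim\rho$ on $\Omega$.*

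*Proof.* Suppose $t_{J+1}<|x-y|\le t_J$. By (4), the blocks $n>J$ contribute $\lesssim t_J^\alpha$. For $n\le J$, we have $|\Psi_{n,i}x-\Psi_{n,i}y|\le3C^{J-n}t_J$. These blocks therefore contribute
$$\lesssim\sum_{n\le J}t_n^{\alpha-1}C^{J-n}t_J=t_J^\alpha\sum_{n\le J}(C/\mu)^{J-n}\lesssim t_J^\alpha.$$
Hence $\delta_i\lesssim\rho$.

Now let $P\ne P'$ have the same color, with $P'$ at the same level as $P$ or a finer one. We claim that $\psi_P$ is constant on $\{\psi_{P'}>0\}$. At the same level it vanishes there. At a finer level of the same block, the claim follows from property 3 and the connectedness of $P'$. For a later block $n'$, it follows because $\Phi_{n',i}$ is constant on $P'$.

Consequently, any two sets $\{\psi_P>s\}$, $s>0$, of color $i$ are nested or disjoint. The pseudometric $\delta_i$ is an integral of the cut pseudometrics of these sets. On any four points, they induce at most one of the three splittings into two pairs. The restriction of $\delta_i$ to those points is therefore a tree pseudometric. □

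## 3.3 Decomposition of a Hölder Function

*Proof of Theorem 1.* Lemma 4 gives the right inequality in (1). For the left inequality, it suffices to show that every $f$ with $[f]\le1$ is, up to a constant,
$$f=\sum_Pc_P\psi_P,\qquad |c_P|\lesssim t_{n(P)}^\alpha.\tag{5}$$
Indeed, the terms of color $i$ then sum to a function with Lipschitz constant $\lesssim1$ for $\delta_i$.

Subtract a constant and extend $f$ to $\mathbb R^d$ with $|f|\le1$ and $[f]\le1$. Mollifying at scale $t_n$ gives functions $f_n$ with $\|f-f_n\|_\infty\le t_n^\alpha$ and $\operatorname{Lip}(f_n)\le C\mu^n$.

Choose a point $x_P$ in each piece, and define
$$E_{n,l}R=\sum_{P\text{ of level }(n,l)}R(x_P)\varphi_P.$$
The $\varphi_P$ in this sum add to one. Together with (4), this gives
$$\|R-E_{n,l}R\|_\infty\le r_{n,l}\operatorname{Lip}(R),\qquad\operatorname{Lip}(E_{n,l}R)\le C\operatorname{Lip}(R).\tag{6}$$
For the second bound, take $|x-y|\le r_{n,l}$ and replace each coefficient by $R(x_P)-R(x)$.

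Starting from $G_{-1,i}=0$, we construct functions $G_{n,i}$ recursively. Put
$$R_n=f_n-\sum_iG_{n-1,i}\circ\Phi_{n,i},\qquad a_n=\|R_n\|_\infty,\qquad s_n=\operatorname{Lip}(R_n).$$
Subtract $E_{n,1}R_n$ from $R_n$, apply $E_{n,2}$ to the remainder and subtract again, and continue through level $m$. Let $c_P$ be the coefficients used. By (6), they are at most $a_n$ at level 1, and at most $Cs_nr_{n,l-1}$ at level $l\ge2$.

Let $g_{n,i}=\sum c_P\varphi_P$, summed over the pieces of block $n$ and color $i$, and set
$$G_{n,i}=G_{n-1,i}\circ\Phi_{n,i}+g_{n,i},\qquad M_n=\max_i\operatorname{Lip}(G_{n,i}).$$
Then (6) gives
$$\Big\|f_n-\sum_iG_{n,i}\Big\|_\infty\le Cs_nr_{n,m}.\tag{7}$$
We have $a_0\le2$, and from (4) and (7),
$$\begin{aligned}
s_n&\le C(\mu^n+M_{n-1}),\\
a_n&\le2t_{n-1}^\alpha+Cr_{n,1}(L^2s_{n-1}+M_{n-1})\qquad(n\ge1),\\
M_n&\le C(M_{n-1}+a_n/r_{n,1}+Ls_n).
\end{aligned}$$
With $M_{-1}=M_{-2}=0$, these combine to give
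$$M_n\le CLM_{n-1}+CL^2M_{n-2}+C_L\mu^n.$$
Take $L$ so large that $CL/\mu+CL^2/\mu^2\le1/2$. Induction yields $M_n\le2C_L\mu^n$. Hence $s_n\lesssim\mu^n$ and $a_n\lesssim t_n^\alpha$, which proves the coefficient bound in (5).

Finally,
$$\sum_{b\le n}g_{b,i}\circ\Psi_{b,i}=G_{n,i}\circ\Psi_{n,i},$$
and the right side differs from $G_{n,i}$ by at most $M_nt_n\to0$. By (7), the series in (5), summed by blocks, converges uniformly to $f$. □

# 4 First Lower Bound: Dimension

**Theorem 2.** *For every $\alpha\in(0,1)$, $N(d,\alpha)\ge d+1$.*

*Proof.* By Lemma 2, the map $(\pi_2,\dots,\pi_k)$ has zero-dimensional fibers. Its target has dimension at most $k-1$. Hurewicz's theorem [16, Theorem VI 7] bounds the dimension of a compact metric space by the dimension of the target plus the largest dimension of a fiber. Thus $d\le k-1$. □

# 5 Second Lower Bound: Cancellation between Trees

**Theorem 3.** *If $\alpha>1/2$, then $N(d,\alpha)\ge d+2$. If $\alpha>d/(d+1)$, then $N(d,\alpha)\ge2d+1$.*

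We study *relations*, that is, Lipschitz functions on the trees whose pullbacks sum to zero on an open set. Lemma 5 shows that certain relations must have degree zero. We then produce one of nonzero degree. We write $\deg(U,V,y)$ for the Brouwer degree of $U:\overline V\to\mathbb R^d$ at $y\notin U(\partial V)$.

## 5.1 Relations Have Degree Zero

**Lemma 5.** *Let $d=qm$ and $\alpha>m/(m+1)$. Suppose an admissible family has $k=(q+1)m$ colors, divided into groups $I_0,\dots,I_q$ of size $m$. Let $V\subset\Omega$ be open in $\mathbb R^d$, and let $z_i:T_i\to\mathbb R^m$ be Lipschitz with $\sum_i z_i\circ\pi_i=0$ on $\overline V$. Put*
$$U_a=\sum_{i\in I_a}z_i\circ\pi_i,\qquad U=(U_1,\dots,U_q).$$
*Then $\deg(U,V,y)=0$ for all $y\notin U(\partial V)$.*

*Proof.* Otherwise the degree is nonzero on an open ball $W$ at distance $\eta>0$ from $U(\partial V)$. Choose finite subtrees $S_i$ such that $z_i$ varies by less than $\eta/(4k)$ along each arc from $t$ to $\operatorname{pr}_{S_i}t$.

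We first prove the following maximum principle. If $\phi:\mathbb R^d\to\mathbb R$ is continuous, the $v_i:T_i\to\mathbb R$ are Lipschitz, and $\phi\circ U=\sum v_i\circ\pi_i$ on $\overline V$, then
$$\sup_W\phi\le\sum_i\max_{S_i}v_i.\tag{8}$$

*Choosing a missed value.* Suppose (8) fails. Consider the points $(y,s_1,\dots,s_q)\in W\times\mathbb R^q$ for which, with $s_0=\phi(y)-\sum_{a\ge1}s_a$,
$$s_a>\sum_{i\in I_a}\max_{S_i}v_i\qquad(0\le a\le q).\tag{9}$$
They form a nonempty open subset of $\mathbb R^{d+q}$. On the other hand, the Hölder map
$$\Big(U,\ \sum_{i\in I_1}v_i\circ\pi_i,\ \dots,\ \sum_{i\in I_q}v_i\circ\pi_i\Big)$$
has an image of Hausdorff dimension at most $d/\alpha<d+q$. Fix a point satisfying (9) outside this image. Write $y=(y_1,\dots,y_q)$ and $y_0=-\sum_{a\ge1}y_a$. On $\prod_iT_i$, define
$$w_a(t)=\Big(\sum_{i\in I_a}z_i(t_i)-y_a,\ \sum_{i\in I_a}v_i(t_i)-s_a\Big)\in\mathbb R^m\times\mathbb R.$$

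Call a tuple of vectors *aligned* if its members are nonnegative multiples of one vector. This is a closed condition, and an aligned tuple with sum zero vanishes.

For $x\in\overline V$, the tuple $(w_a(\pi x))_a$ is not aligned, where $\pi=(\pi_i)_i$. If it were, its $\mathbb R^m$-components would be aligned with sum zero, so $U(x)=y$. Its last components would then sum to $\phi(y)-\sum_a s_a=0$. The whole tuple would vanish, contrary to the choice of $(y,s)$.

For $x\in\partial V$ there is a stronger statement. The vectors $A_a=U_a(x)-y_a$ sum to zero, and one has norm at least $\eta$. Therefore
$$\sum_a|A_a'-A_a|<\eta/2\quad\Longrightarrow\quad\Big|\sum_aA'_a\Big|<\sum_a|A'_a|,\tag{10}$$
and such a tuple $(A'_a)$ is not aligned.

*Counting intersections.* Choose finite subtrees $S_i'\supset S_i$. Let $F_\tau(x)$, $0\le\tau\le1$, move along arcs from $(\operatorname{pr}_{S_i'}\pi_ix)_i$ to $(\operatorname{pr}_{S_i}\pi_ix)_i$. If the $S_i'$ are large enough, then:

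- $(w_a(F_0x))_a$ is not aligned for any $x\in\overline V$, by compactness;
- for $x\in\partial V$, the $\mathbb R^m$-components of $w_a(F_\tau x)$ satisfy the hypothesis of (10), with $\eta/4$ in place of $\eta/2$;
- the last component of each $w_a(F_1x)$ is negative, by (9).

Each $w_a$ is Lipschitz and depends on only $m$ trees, so $w_a(\prod S_i')$ is null in $\mathbb R^{m+1}$. After subtracting a small constant vector from each $w_a$, we may assume that none vanishes on $\prod S_i'$. The three properties above persist, with the bound $\eta/2$ in the second.

Normalizing the vectors $w_a(F_\tau x)$ gives a homotopy
$$\Gamma_\tau:\overline V\to(\mathbb S^m)^{q+1}.$$
The diagonal of the target is a closed oriented submanifold of codimension $qm=d$. The map $\Gamma_0$ misses it, and each $\Gamma_\tau$ misses it on $\partial V$. Thus $\Gamma_1$ has intersection number zero with the diagonal.

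But all components of $\Gamma_1$ lie in the open lower hemisphere. Write $w_a(F_1x)=(A_a',-\kappa_a)$ with $\kappa_a>0$. In the chart given by central projection, the intersection number is, up to sign, the degree at zero of
$$x\longmapsto\big(A_a'/\kappa_a-A_0'/\kappa_0\big)_{a=1}^q.$$
Deform each $\kappa_a$ linearly to 1 and each $A_a'$ linearly to $A_a=U_a-y_a$. By (10), no zero appears on $\partial V$. The resulting map $(A_a+\sum_{b\ge1}A_b)_{a=1}^q$ is an invertible linear function of $U-y$, so its degree is nonzero. This contradiction proves (8).

*Comparing entropies.* For large $n$, choose at least $cn^d$ points $y^j\in W$ with mutual distances at least $2/n$. For each subset $J$ of their indices, put
$$\phi_J(y)=\sum_{j\in J}(1/n-|y-y^j|)_+.$$
These functions are 1-Lipschitz. By Lemma 1, $\phi_J\circ U=\sum_iv_i^J\circ\pi_i$, where the Lipschitz constants of the $v_i^J$ are bounded independently of $J$ and $n$. After adjusting additive constants, so are their supremum norms.

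A bounded set of Lipschitz functions on a fixed finite tree can be covered by $e^{O(n)}$ sets of diameter less than $1/(kn)$ in the uniform norm. There are at least $2^{cn^d}$ subsets $J$, and $d\ge2$. For large $n$, we can therefore find $J\ne J'$ with
$$\sum_i\max_{S_i}|v_i^J-v_i^{J'}|<1/n.$$
After interchanging $J$ and $J'$ if necessary, $\phi_J-\phi_{J'}$ equals $1/n$ at some $y^j$. This contradicts (8). □

## 5.2 Finding a Crossing

Adding one-point trees preserves admissibility. To prove Theorem 3, it is therefore enough to exclude two cases:

- **Case A:** $k=d+1$ and $\alpha>1/2$.
- **Case B:** $k=2d$ and $\alpha>d/(d+1)$.

Apply Lemma 1 to the coordinate functions to write
$$x=\sum_iu_i(\pi_ix),\qquad u_i:T_i\to\mathbb R^d\text{ Lipschitz}.$$
Choose new finite subtrees $S_i$ such that, with $\theta_i=\operatorname{pr}_{S_i}\circ\pi_i$, the map $\sum u_i\circ\theta_i$ is within $1/20$ of the identity. Root each $S_i$, and take derivatives with respect to arclength away from the root. Write $\theta_I=(\theta_i)_{i\in I}$. Near a point interior to a product of $d$ edges, we use arclength coordinates to regard $\theta_I$ as a map into $\mathbb R^d$.

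**Lemma 6.** *In either case there are a set $I$ of $d$ colors, a point $t=(t_i)_{i\in I}\in\prod_{i\in I}S_i$, and an open set $O$ with $\overline O\subset\operatorname{int}\Omega$, such that:*

1. *the derivatives $u_i'(t_i)$, $i\in I$, exist and are linearly independent;*
2. *$\theta_I^{-1}(t)$ is totally disconnected;*
3. *$\theta_I$ maps $\overline O$ into a product of edges, and $\deg(\theta_I,O,t)\ne0$.*

*Proof.* Let $\ell_i$ be the total length of $S_i$. In each $S_i$ with $\ell_i>0$, sample $n$ points independently and uniformly. Almost surely, they are distinct plain points at which $u_i$ is differentiable. We claim that, almost surely, for every choice of sample points $t_i$ of distinct colors:

(a) any $d+1$ of the fibers $\theta_i^{-1}(t_i)$ have empty intersection;

(b) any $d$ of them have totally disconnected intersection.

In Case B, the image of $\Omega$ in a product of $d+1$ finite trees has Hausdorff dimension at most $d/\alpha<d+1$. It is therefore null, which gives (a). The image of a coordinate hyperplane section of $\Omega$ has dimension at most $(d-1)/\alpha<d$. So the intersections in (b) almost surely miss all rational coordinate hyperplanes, and are totally disconnected.

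In Case A, statement (b) is Lemma 2. For (a), suppose the plain tuples in the image of $(\theta_1,\dots,\theta_{d+1})$ had positive measure. By Fubini and Cauchy–Schwarz, they would contain the four vertices of a rectangle in the first two coordinates, with the other coordinates fixed. Choose a preimage of each vertex. The alternating sum of these four point masses is nonzero, yet its pushforward to every tree vanishes. This contradicts (1).

Now replace $u_i$ on $S_i$ by the step function that agrees with it at the root and jumps by $(\ell_i/n)u_i'(t_i)$ at each sample point $t_i$. Apply the Glivenko–Cantelli theorem, with bounded weights, on each path from the root to a leaf. It shows that these step functions converge uniformly to $u_i$ almost surely.

Fix a large sample. Replace each jump by a linear ramp on a short interval centered at the sample point, and call the resulting function $\widetilde u_i$. We may assume that the closed ramps are disjoint and interior to edges, that all jumps have norm less than $1/(10d)$, and that
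$$G=\sum_i\widetilde u_i\circ\theta_i$$
is within $1/10$ of the identity. By (a) and compactness, sufficiently short ramps have the following property: for each $x$, at most $d$ of the points $\theta_i(x)$ lie in closed ramps.

It follows that $G(\Omega)$ lies in finitely many parallelepipeds, each spanned by at most $d$ jumps. Choose $y$ within $1/10$ of the center of $\Omega$, outside the degenerate parallelepipeds and the boundaries of the others. Then $\deg(G,\operatorname{int}\Omega,y)=1$.

Each point of $G^{-1}(y)$ lies in a set $O$ of the following form. For a set $I$ of $d$ colors, $\theta_i$ lies in the open ramp about a specified sample point $t_i$. For each $j\notin I$, the function $\widetilde u_j\circ\theta_j$ takes a specified value. Moreover, the vectors $u_i'(t_i)$, $i\in I$, are independent.

There are finitely many such sets, and they are disjoint. Near $\overline O$, the colors outside $I$ avoid their closed ramps, so their contributions to $G$ are locally constant. Also, $G(\overline O)$ lies within $1/10$ of $y$, so $\overline O\subset\operatorname{int}\Omega$. Hence $O$ is open, and $\theta_I(\partial O)$ lies in the boundary of the box formed by the ramps.

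On $\overline O$, the map $G$ is an invertible affine function of $\theta_I$. By additivity, some $O$ has $\deg(G,O,y)\ne0$. The degree of $\theta_I$ on this $O$ is constant over the open box, so it is nonzero at $t$. □

## 5.3 A Relation of Nonzero Degree

*Proof of Theorem 3.* Take $I,t,O$ from Lemma 6. Relabel so that $I=\{1,\dots,d\}$, and center the arclength coordinates so that $t=0$. Let $B$ be the matrix taking $u_i'(0)$ to the standard basis vector $e_i$ for each $i\in I$.

The compact set $\theta_I^{-1}(0)\cap O$ is totally disconnected. For any $r>0$, it can be covered by finitely many disjoint open subsets of $O$ of diameter at most $r$. One of them, $O'$, has $\deg(\theta_I,O',0)\ne0$.

On $\overline{O'}$, the coordinate functions have Hölder seminorm at most $r^{1-\alpha}$. Lemma 1 therefore gives a second representation
$$x=\sum_ib_i(\pi_ix)\quad(x\in\overline{O'}),\qquad\operatorname{Lip}(b_i)\le Kr^{1-\alpha}.$$
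The functions $z_i=B(u_i-b_i)$ form a relation on $\overline{O'}$. Taking first $r$ and then $\epsilon$ small, we have
$$|z_i(s)-z_i(0)-se_i|\le\frac{|s|}{4d}\qquad(i\in I,\ |s|\le\epsilon).\tag{11}$$

Let $V=\{x\in O':|\theta_I(x)|<\epsilon\}$. For small $\epsilon$, we have $|\theta_I|=\epsilon$ on $\partial V$ and $\deg(\theta_I,V,0)\ne0$. Choose $\epsilon$ so that the points $\pm\epsilon$ are plain in every $S_i$, $i\in I$. Then
$$\text{for each }x\in\partial V\text{ there is }i\in I\text{ with }\pi_i(x)=\theta_i(x)=\pm\epsilon.\tag{12}$$

*Case A.* Let $\zeta_i$ be the sum of the coordinates of $z_i$. These functions form a scalar relation. Put $U=(\zeta_i\circ\pi_i)_{i\in I}$ and $y=(\zeta_i(0))_{i\in I}$.

By (11) and (12), at each boundary point some coordinate of $U-y$ has the same strict sign as that coordinate of $\theta_I$. A linear homotopy gives
$$\deg(U,V,y)=\deg(\theta_I,V,0)\ne0.$$
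This contradicts Lemma 5 with $m=1$ and $q=d$.

*Case B.* Put
$$U=\sum_{i\in I}z_i\circ\pi_i,\qquad U^0=\sum_{i\in I}z_i\circ\theta_i,\qquad y^0=\sum_{i\in I}z_i(0).$$
By (11), $|U^0-y^0-\theta_I|\le\epsilon/4$ on $\overline V$. Hence $\deg(U^0,V,y)\ne0$ whenever $|y-y^0|<\epsilon/2$. It remains to pass from $U^0$ to $U$.

We first arrange that $U(\partial V)$ is null. Divide $\Omega$ into $n^d$ equal cubes. The image of each under $\theta_i$ has diameter $O(n^{-\alpha})$. Thus the number of cubes meeting $\theta_i^{-1}(s)$, integrated over $s$ near zero, is $O(n^{d-\alpha})$. The image of each cube under $U$ has volume $O(n^{-d\alpha})$. Since $d-(d+1)\alpha<0$, Fatou's lemma shows that $U(\theta_i^{-1}(s))$ is null for almost every $s$. By (12), almost every small $\epsilon$ has the required property, and we fix such an $\epsilon$.

Choose increasing finite subtrees $S_i^\nu\supset S_i$ with dense union. Then
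$$U^\nu=\sum_{i\in I}z_i\circ\operatorname{pr}_{S_i^\nu}\circ\pi_i$$
converges uniformly to $U$. Motion along arcs in the $S_i^\nu$ gives a homotopy from $U^\nu$ to $U^0$. At each boundary point, (12) shows that one tree coordinate stays fixed at $\pm\epsilon$. The boundary values of this homotopy therefore lie in a null set $Z_\nu$, a finite union of Lipschitz images of $(d-1)$-dimensional polyhedra.

Choose $y$ within $\epsilon/2$ of $y^0$ and outside $U(\partial V)\cup\bigcup_\nu Z_\nu$. For large $\nu$,
$$\deg(U,V,y)=\deg(U^\nu,V,y)=\deg(U^0,V,y)\ne0.$$
This contradicts Lemma 5 with $m=d$, $q=1$ and $I_1=I$. □

# 6 Summary and Additional Remarks

The least integer $m$ with $\alpha<m/(m+1)$ is $\lfloor1/(1-\alpha)\rfloor$. Theorems 1, 2 and 3 therefore give:

**Theorem 4.** *For $d\ge2$ and $0<\alpha<1$,*
$$d+1\le N(d,\alpha)\le d+\min\Big\{\Big\lfloor\frac1{1-\alpha}\Big\rfloor,\ d+1\Big\}.$$
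*The upper bound is attained when $\alpha<1/2$, when $1/2<\alpha<2/3$, and when $\alpha>d/(d+1)$.*

We have not determined $N(d,\alpha)$ at $\alpha=1/2$ or on the interval $[2/3,\,d/(d+1)]$. For $d=2$ this interval is a single point.

At $\alpha=1$ no finite family is admissible, because EMD on a tree embeds in $L^1$ and planar EMD does not [17]. However, on a grid of spacing $1/n$, the costs $|x-y|$ and $|x-y|^\alpha$ differ by a factor of at most $n^{1-\alpha}$. For every $\epsilon>0$, Theorem 1 therefore supplies $2d+1$ trees that approximate the ordinary EMD on that grid within a factor $C(d,\epsilon)\,n^\epsilon$.
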